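# Oracle prediction from a fixed number of samples: data-dependent weights and the optimal rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies prediction when an outcome and $p$ predictors depend on a few latent variables, and $p$ grows while the sample size $n$ may stay fixed. Goeman and van Houwelingen showed that a weighted principal components regression then comes within mean squared distance $O(1/p)$ of an oracle that observes the latent variables. Their theorem requires weights that are chosen in advance and loadings whose total strength is of order $p$.

We first show that the theorem fails for the supervised weights that they recommend. We then give a correction that restores it. The corrected rule obeys a finite-sample bound for a large class of data-dependent weights, under unknown and correlated error, and the selection of predictors need not be consistent.

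We also determine how closely any rule can approach the oracle when $n$ is fixed. For every distribution of loadings bounded by $\log p$, the optimal rate is $1/(1+J)$ up to logarithmic factors, where $J$ is an explicit Fisher information. A single rule attains it without knowing the loadings, the error covariance or the number of latent variables. The rate can be polynomial in $p$ in situations where unweighted principal components regression and all its spectral corrections fail to converge.

## 1 Introduction

A small training sample limits how well regression coefficients can be learned. It need not limit how well latent variables can be recovered, because each additional predictor measures them again. Goeman and van Houwelingen (2006, Theorem 4), henceforth GH, made this precise. They reduce the predictors to $q$ principal components under a weight matrix $\Theta$ and remove the contribution of the noise from the eigenvalues. The resulting prediction differs from an oracle prediction by $O(1/p)$ in mean square, even for fixed $n$.

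Two questions are left open. The first concerns the weights. GH advise selecting predictors by their correlation with the outcome, as in Bair et al. (2006), but their theorem covers only a fixed $\Theta$. They argue informally that it should remain true if many predictors are retained. The second question concerns the loadings. The theorem assumes that every latent variable has strength proportional to $p$, and it does not say how much strength is really needed.

We answer both questions. Theorem 1 shows that correlation screening can drive the GH prediction almost to zero, however large the retained fraction is. Theorem 2 gives a corrected rule and extends the oracle property to data-dependent weights. Theorem 3 replaces the rate $1/p$ by the optimal rate for each distribution of the loadings, with upper and lower bounds that agree up to a power of $\log p$.

The next section places these results among earlier work. All proofs are in Section 10.

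## 2 Shrinkage and selection

Principal components regression shrinks too much in high dimensions, because noise inflates the sample eigenvalues. Corrections related to that of GH were found by Yata and Aoshima (2012) and Jung (2017) for eigenvalues and scores, and by Dicker and Foster (2013) for prediction with one latent variable and fixed $n$. Bing et al. (2021) give finite-sample risk bounds for the uncorrected method, and Zhao (2026) gives them for the corrected method with several components. The principal components prediction rules in these papers use the predictors only through inner products between individuals. Section 8 proves a lower bound for all such rules and shows that our rules go past it.

Selection is the usual remedy for weak latent variables. Its theory in Bair et al. (2006), Johnstone and Lu (2009), Giglio et al. (2023) and Hounyo and Li (2026) lets $n$ grow, so that the screening statistics become accurate. For fixed $n$, Shen et al. (2013) prove consistency of sparse estimates of a loading vector whose non-zero entries grow like a power of $p$. When $n$ is fixed and the loadings are moderate, the selection stays random in the limit. We know of no earlier oracle theorem for supervised weights in that situation, and of no earlier characterization of the optimal rate.

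Several of our ingredients have precedents. Reweighting observations by their norm before a principal components analysis was used by Brubaker and Vempala (2008). Posterior means of nuisance parameters govern efficiency in errors-in-variables models (Bickel and Ritov, 1987) and underlie empirical Bayes principal components (Zhong et al., 2022). Finding a subspace through integration by parts is the idea of non-Gaussian component analysis (Blanchard et al., 2006; Sasaki et al., 2016). That the score of a normal mixture can be estimated at a nearly parametric rate is known from Jiang and Zhang (2009).

## 3 The model and the oracle

Independent individuals follow the model
$$
y=\beta'f+\epsilon,\qquad x=A'f+e .
$$
The latent $m$-vector $f$ has mean zero and identity covariance. The errors $\epsilon\sim N(0,\sigma^2)$, $\sigma>0$, and $e\sim N(0,\Psi)$ are independent of each other and of $f$. The $m\times p$ matrix $A$ has columns $\alpha_i$, and $\Psi$ has diagonal entries $\psi_i$. GH make two assumptions.

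1. The eigenvalues of $\Psi$ lie in a fixed interval $[k,K]$ with $k>0$.
2. The matrix $AA'/p$ has a non-singular limit.

We keep the first, and use the second only where we say so. By the first, the correlation matrix of $e$ has operator norm at most $\rho=K/k$.

From now on $y$ is the $n$-vector of training outcomes, and $X$ and $F$ are the training matrices of predictors and latent variables. We assume that $F$ has rank $m<n$. Put $N=n+1$ and append the new individual:
$$
Z=\begin{pmatrix}X\\ x_{\rm new}'\end{pmatrix},\qquad \Phi=\begin{pmatrix}F\\ f_{\rm new}'\end{pmatrix}.
$$
The columns of $X$ and $Z$ are $x_i$ and $z_i$, and $L$ is the column space of $\Phi$. Unless stated otherwise, probabilities are conditional on $\Phi$ and $y$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue, and $c,C$ for positive constants that may change between occurrences.

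An oracle that observes $\Phi$ would make the least squares prediction
$$
\bar y=y'h,\qquad h=F(F'F)^{-1}f_{\rm new}.
$$
The vector $g=(h',-1)'$ is orthogonal to $L$.

For $1\le q\le m$ and a positive semi-definite $m\times m$ matrix $G$, put $\gamma=\lambda_q(FGF')-\lambda_{q+1}(FGF')$. If $\gamma>0$, let $P_G$ project on the $q$ leading eigenvectors of $FGF'$. The oracle with $q$ components is
$$
\bar y_G=y'P_Gh .
$$
This is the target in Theorem 4 of GH, where $G=\lim A\Theta A'/p$. It equals $\bar y$ if $q=m$.

Let $(\lambda_j,v_j)$ be the eigenpairs of $X\Theta X'$, and let $\bar\lambda$ be the mean of its $n-r$ smallest eigenvalues, where $m<r<n$. The GH rule can be written as
$$
\hat y_{\rm GH}=\sum_{j=1}^q\frac{(y'v_j)(v_j'X\Theta x_{\rm new})}{\lambda_j-\bar\lambda}. \tag{1}
$$

## 4 Screening without a correction

For $0<t<1$, correlation screening uses the diagonal matrix $\Theta$ with entries
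$$
\theta_i=1\{|x_i'y|>t\|x_i\|\|y\|\}. \tag{2}
$$
A predictor that is pure noise passes this screen with a probability that does not depend on $p$. The noise predictors that pass tend to point along $y$, and together they create a principal component of their own.

**Theorem 1** *Let $q=m<r<n$, let $(F,y)$ have full column rank, and let $\Psi=I$. Suppose that each of the $m$ standard basis vectors occurs $\lfloor\varepsilon p\rfloor$ times among the columns of $A$, and that the other columns are zero. For every $t\in(0,1)$ there are $C,\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$, the rule (1) with the weights (2) satisfies*
$$
\Pr(|\hat y_{\rm GH}|\le C\varepsilon)\to1\qquad(p\to\infty).
$$

The oracle $\bar y$ does not depend on $\varepsilon$. Hence the oracle property fails for small $\varepsilon$ whenever $\bar y\ne0$. Both assumptions of Section 3 hold in this example, and the retained fraction is close to one if $t$ and $\varepsilon$ are small.

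## 5 Prediction

Selection distorts the data in the directions that were used to select. We therefore classify weights by those directions. Let $U$ be an $N\times d$ matrix with orthonormal columns, $d\ge0$, which may depend on $y$ but not on $Z$. Put $P=I-UU'$. We call $\Theta$ *admissible for $U$* if it is of one of two types.

* **Joint weights.** $\Theta$ is any measurable function of $(U'Z,y)$ with $0\preceq\Theta\preceq I$.
* **Marginal weights.** $\Theta$ is diagonal with $\theta_i=w_i(U'z_i,\|z_i\|^2,y)$, for any measurable functions $0\le w_i\le1$.

Write $E_*$ for expectation given $U'Z$ in the first case and for ordinary expectation in the second. Define, respectively,
$$
G=A\Theta A'\qquad\text{or}\qquad G=\sum_{i=1}^p\bar\theta_i\alpha_i\alpha_i',\quad \bar\theta_i=E\,w_i(U'z_i,\|z_i\|^2+\psi_i\chi^2_4,y),
$$
where $\chi_4^2$ is an independent chi-squared variable. Lemma 2 shows that, for a scalar $\tau$,
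$$
PZ\Theta Z'P=\tau P+D+\Delta,\qquad D=P\Phi G\Phi'P,\qquad E_*\Delta=0 . \tag{3}
$$
It also shows that $V=E_*\|\Delta\|^2$ satisfies
$$
V\le\begin{cases}CN\{K^2(\operatorname{trace}\Theta+N)+K\|\Phi G\Phi'\|\}&\text{(joint)},\\[2pt] \rho\sum_iE[\theta_i^2\|z_i\|^4]&\text{(marginal)}.\end{cases} \tag{4}
$$

So the structure on which GH rely survives selection, but only orthogonally to $U$. The part of $\Phi$ along $U$ is missing, and for supervised weights this is precisely the part that describes the outcome. We recover it from an auxiliary weighting $\Theta_0$ that is admissible for a different matrix $U_0$. Its quantities carry the subscript 0. The rule has three steps.

1. Choose $r$ with $m\le r<N-d$. Put $\hat\tau=\lambda_{r+1}(PZ\Theta Z'P)$, and let $\hat D$ be $PZ\Theta Z'P-\hat\tau P$ with its negative eigenvalues set to zero.
2. Let $\hat Q$ project on the orthogonal complement of the columns of $U_0$ and the $m$ leading eigenvectors of $P_0Z\Theta_0Z'P_0$, the latter taken in the range of $P_0$. With $^+$ the Moore–Penrose inverse, put
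$$
\hat T=I-U(\hat QU)^+,\qquad \hat H=\hat T\hat D\hat T'.
$$
3. Let $\hat H_{11}$ be the upper left $n\times n$ block of $\hat H$, with eigenpairs $(\hat\lambda_j,\hat v_j)$. Let $\hat H_{12}$ hold the first $n$ entries of the last column. Omitting terms with $\hat\lambda_j=0$, predict
$$
\hat y=\sum_{j=1}^q\hat\lambda_j^{-1}(y'\hat v_j)(\hat v_j'\hat H_{12}). \tag{5}
$$

The matrix $\hat T$ annihilates $U$ and nearly fixes $L$, so it maps $P\Phi$ approximately back to $\Phi$. If $d=0$, then $\hat T=I$, and neither $\Theta_0$ nor the exact value of $m$ is needed.

Suppose that the columns of $\Phi$, $U$ and $U_0$ are linearly independent. Let $\omega\in(0,1]$ be the smallest singular value of $(\Phi(\Phi'\Phi)^{-1/2},U,U_0)$, and put
$$
s=\|y\|\Big(\|h\|+\|U'g\|+\|g\|\sqrt{r/(N-d-m)}\Big),\qquad \gamma_0=\lambda_m(\Phi G_0\Phi').
$$

**Theorem 2** *For numbers $\delta>0$ and $\kappa\ge1$, let $\mathcal E$ be the event*
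$$
\gamma>0,\quad\gamma_0>0,\quad V\le\delta\gamma^2,\quad V_0\le\delta\gamma_0^2,\quad\|\Phi G\Phi'\|\le\kappa\gamma .
$$
*There is an absolute constant $C$ such that, for all $n$ and $p$,*
$$
E\big[\min\{(\hat y-\bar y_G)^2,s^2\}\,1_{\mathcal E}\big]\le Cs^2\kappa^2\omega^{-6}\,\delta .
$$
*If $d=0$, all references to the auxiliary weighting may be dropped.*

For fixed or marginal weights, $\mathcal E$ is a non-random condition. For joint weights it concerns only the strength and size of the selection that was actually made. The selection may contain any number of irrelevant predictors and may miss relevant ones.

If $r$ and $d$ are fixed and the last row of $U$ is zero, then $s$ is almost surely bounded as $n\to\infty$. Indeed, $\|y\|=O(n^{1/2})$ and $\|U'g\|\le\|h\|=O(n^{-1/2})$. For fixed weights with $\gamma$ and $\|\Phi G\Phi'\|$ of order $np$, (4) gives $\delta=O(1/p)$ uniformly in $n$. This is the rate of GH.

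## 6 Supervised Principal Components

The weights (2) are marginal weights for the matrix $U$ whose columns are $(y',0)'/\|y\|$ and the last standard basis vector. Theorem 2 therefore covers the case in which the uncorrected rule fails.

**Corollary 1** *Let $n$ be fixed, let $m\le r\le n-2$, and let $(F,y)$ have full column rank. Suppose that assumptions 1 and 2 hold and that the loadings are bounded. Use (5) with the weights (2) and with $\Theta_0=I$, $d_0=0$, and clip the prediction to $[-p,p]$. If $q=m$, or more generally if $\gamma\ge cp$, then*
$$
E(\hat y-\bar y_G)^2=O(p^{-1}).
$$
*This remains true if $m$ is replaced in step 2 by the number of eigenvalues of $ZZ'$ that exceed the smallest one by more than $p^{3/4}$.*

For $q<m$ the oracle is determined by $G=\sum\bar\theta_i\alpha_i\alpha_i'$. Here $\bar\theta_i$ is the probability that predictor $i$ would be selected if four pure noise coordinates were added to its norm. This gives an exact form to the tilting of $G$ by which GH motivate supervision.

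When the latent variables are weak, both weightings can be supervised. Let $\Theta$ select the $p_1$ predictors with largest $|x_i'y|$. Let $\Theta_0$ do the same for $y+y^*$, where $y^*$ is an independent standard normal vector on which we also condition. These are joint weights with $d=d_0=1$.

For $n\ge m+2$ we have $\omega>0$ almost surely. Moreover, $\omega$ has a positive limit as $n\to\infty$, because the latent variables, the outcome and the perturbed outcome have a non-singular covariance matrix. Take $q=m$. On the event that all eigenvalues of $G$ and $G_0$ are of order $\lambda\ge1$, Theorem 2 and (4) give the rate
$$
\frac1\lambda+\frac{p_1}{n\lambda^2},
$$
uniformly in $n$. The second term corresponds to the term $p/(n\lambda^2)$ in the unsupervised bound of Zhao (2026), with $p$ replaced by the number of selected predictors.

## 7 The optimal rate

We now fix $n$, take $q=m$, and ask how close to $\bar y$ any rule can come.

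It is convenient to let the pairs $(\alpha_i,\psi_i)$ be independent random variables, with $\|\alpha_i\|\le\log p$ and $k\le\psi_i\le K$. The errors have a fixed but unknown correlation matrix $R$ with $\|R\|\le\rho$. Let $\pi$ be the average of the distributions of the pairs. It may change arbitrarily with $p$. Non-random $A$ and $\Psi$ are a special case, in which $\pi$ is an empirical distribution. Assumption 2 is not used.

A typical column is generated by $(\alpha,\psi)\sim\pi$ and $z\mid\alpha,\psi\sim N(\Phi\alpha,\psi I)$. For a unit vector $b\perp L$, define
$$
\bar\alpha(z)=E[\alpha/\psi\mid z],\qquad \mathcal I=p\,E\big[(b'z)^2\,\bar\alpha(z)\bar\alpha(z)'\big],\qquad J=\lambda_m(\mathcal I).
$$
By symmetry, $\mathcal I$ does not depend on $b$, and it is unchanged when $\Phi$ is replaced by $O\Phi$ with $O$ orthogonal. If all $\psi_i=1$, then $\mathcal I$ is the expectation of $AA'$ after each loading has been replaced by its posterior mean. It measures the part of the loadings that the columns reveal.

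Our rule uses the fact that the distribution of $z$ is invariant under rotations that fix $L$ pointwise. It tests this invariance with many local weightings at once.

Put $\ell=\log p$. Let $o_j$ run through the points of the lattice $\ell^{-6}\mathbb Z^N$ with norm at most $2\ell^2$. Let $B_j$ be the ball of radius $\ell^{-6}$ around $o_j$, and let $n_j$ count the columns of $Z$ in $B_j$. Define
$$
w_j(z)=(1-\ell^{12}\|z-o_j\|^2)_+^2,\qquad \Omega_j=\sum_{i=1}^p\{z_i\nabla w_j(z_i)'-\nabla w_j(z_i)z_i'\}.
$$
Call a subspace of $\mathbb R^N$ *acceptable* if
$$
|b'\Omega_ja|\le\ell^9\sqrt{n_j+\ell} \tag{6}
$$
for all $j$ and all unit vectors $a,b$ orthogonal to it. Choose measurably an acceptable subspace $\hat L$ of smallest dimension.

Let $\hat\Pi$ be the projection on $\hat L$, partitioned like $\hat H$. Put $\hat h=\hat\Pi_{12}/(1-\hat\Pi_{22})$, and set $\hat h=0$ if this is undefined or has norm above $\ell$. The prediction is $\hat y^*=y'\hat h$. It does not use $m$, $\pi$, $R$, $k$ or $K$.

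**Theorem 3** *(a) If $n\ge2m$ and $p\ge p_0$, then*
$$
E(\hat y^*-\bar y)^2\le\|y\|^2\,\frac{(\log p)^{14n+36}}{1+J}.
$$
*Here $p_0$ depends only on $n,k,K$ and on upper bounds for $\|\Phi\|$ and $\|(F'F)^{-1}\|$.*

*(b) Let the pairs be identically distributed, let $R=I$, and let the expectation also run over the outcomes $y$. For every neighbourhood $\mathcal N$ of $\Phi$ in which $F$ has full rank, there is a $c>0$, not depending on $p$ or $\pi$, such that every rule $\hat y$ satisfies*
$$
\sup_{O\ \mathrm{orthogonal}:\ O\Phi\in\mathcal N}E_{O\Phi}\min\{1,(\hat y-\bar y)^2\}\ge\frac c{1+J}.
$$
*This holds even if the rule knows $m,\pi,\beta$ and $\sigma$.*

The bound in (a) can be averaged over $y$ and is uniform near $\Phi$. The two parts therefore match, up to logarithmic factors, for each $\pi$ separately. The oracle property requires $J\to\infty$, and it holds as soon as $J$ outgrows a power of $\log p$. No sparsity, symmetry or balance between the latent variables is assumed.

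To relate $J$ to the usual measure of strength, put $\lambda=p\,\lambda_m(E\alpha\alpha')$. We show in Section 10 that
$$
\frac{c\lambda^2}{\lambda+p}\le J\le\frac\lambda k . \tag{7}
$$
When $\lambda$ is of order $p$, so is $J$, and the rate of GH is optimal. For weaker loadings the two sides of (7) are far apart, and $\lambda$ no longer determines the rate.

## 8 Application

We apply the results to a latent variable that affects a vanishing fraction of the predictors. Let $m=1$, $n\ge2$ and $\psi_i=1$. Let $\pi$ put mass $\varepsilon/2$ on each of the loadings $\pm\|\Phi\|^{-1}\sqrt{2\zeta\log p}$ and the rest on zero. Here $\zeta>0$ and $\varepsilon=p^{-\vartheta+o(1)}$ with $0<\vartheta<1$.

**Corollary 2** *(i) We have $J=p^{\Gamma+o(1)}$, where*
$$
\Gamma=\begin{cases}1-2\vartheta+2\zeta,&\zeta\le\vartheta/3,\\ 1-(\vartheta+\zeta)^2/(4\zeta),&\vartheta/3\le\zeta\le\vartheta,\\ 1-\vartheta,&\zeta\ge\vartheta .\end{cases}
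$$

*(ii) For non-random loadings with empirical distribution $\pi$, use (5) with $d=0$, $q=r=1$ and $\theta_i=1\{\|z_i\|^2>2x^2\log p\}$. For a suitable $x=x(\vartheta,\zeta)$, Theorem 2 holds with fixed $\kappa$ and $\delta=p^{-\Gamma+o(1)}$.*

*(iii) Let $\Psi=I$, and let $A$ be any non-random row vector with $AA'=\lambda\le p$. Every rule that depends on the data only through $ZZ'$ and $y$ obeys the lower bound of Theorem 3(b) with $\lambda^2/p$ in place of $J$.*

Part (iii) covers the rule (1) with $\Theta=I$, the rules of Dicker and Foster and of Zhao, ridge regression and partial least squares. In the present example $\lambda^2/p=p^{1-2\vartheta+o(1)}$, whereas $\Gamma>1-2\vartheta$. All these rules thus lose a power of $p$ whenever $\Gamma>0$, and they do not converge if $\vartheta>1/2$. For $\vartheta=3/4$ and $\zeta=1/2$, for instance, our rules have rate $p^{-7/32+o(1)}$.

The curve $\Gamma=0$ is the sparse detection boundary of Ingster (1997) and Donoho and Jin (2004).

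## 9 Discussion

We have extended the oracle theorem of GH in two ways. It holds for supervised weights once the directions used for selection have been removed and reconstructed. Its assumption on the loadings can be replaced by growth of $J$, which is necessary, and sufficient up to logarithmic factors.

The two rules serve different purposes. The rule (5) needs only a few eigendecompositions of order $N$ for each new individual, and it loses no logarithms. The rule $\hat y^*$ establishes what is attainable. It requires a search over subspaces and has a large logarithmic factor, so we do not propose it for practical use.

Some limitations remain. Normality of the errors is essential to our use of rotations. Theorem 2 bounds a truncated loss conditionally on $y$ and $f_{\rm new}$, whereas GH state an untruncated bound given $F$. Corollary 1 and Theorem 3(a) remove the truncation by bounding the prediction. Admissible weights include a fixed threshold on correlations and any ranking of covariances, but not a ranking of correlations. Finally, we do not know the smallest logarithmic factor in Theorem 3(a), or whether $n\ge2m$ is needed.

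## 10 Proofs of the theorems

We use the Davis–Kahan inequality in the following form. If a symmetric matrix has a gap $\gamma$ after its $j$-th eigenvalue, a symmetric perturbation of norm $\eta$ moves the projection on its $j$ leading eigenvectors by at most $2\eta/\gamma$ in operator norm.

The first lemma deals with correlation between predictors. It also holds for the random pairs of Section 7.

**Lemma 1** *Let $Y_i$ be a square-integrable function of $z_i$, and put $S=\sum_i(Y_i-EY_i)$. Then, for real $t$,*
$$
Ee^{tS}\le\prod_i\big(Ee^{\rho t(Y_i-EY_i)}\big)^{1/\rho},\qquad ES^2\le\rho\sum_i\operatorname{Var}Y_i .
$$
*If all $|Y_i|\le M$ and $t>0$, then with probability at least $1-2e^{-t}$,*
$$
|S|\le C\Big\{\Big(t\sum_i EY_i^2\Big)^{1/2}+Mt\Big\},
$$
*where $C$ depends only on $\rho$.*

**Proof:** We use Theorem 1(i) of Chen et al. (2015). If the covariance matrix of jointly normal vectors $z_i$ is at most $\rho$ times its block diagonal part, then
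$$
E\prod_i u_i(z_i)\le\prod_i\big(Eu_i(z_i)^\rho\big)^{1/\rho}
$$
for all measurable $u_i\ge0$. Here the covariance is $\Psi\otimes I\preceq\rho\operatorname{diag}(\psi_i)\otimes I$. For random pairs, apply the inequality conditionally, and then use independence and Jensen's inequality. This proves the first bound.

Comparing second-order terms at $t=0$ gives the variance bound for bounded $Y_i$, and approximation in $L^2$ gives it in general. The last statement follows from the first by the usual proof of Bernstein's inequality. $\square$

**Lemma 2** *Admissible weights satisfy (3) and (4).*

**Proof:** Consider joint weights. Given $U'Z$, the matrix $\Theta$ is fixed and $PZ$ is distributed as $P(\Phi A+W\Psi^{1/2})$, where $W$ has independent standard normal entries. This gives (3) with $\tau=\operatorname{trace}B$, where $B=\Psi^{1/2}\Theta\Psi^{1/2}$.

The cross term $\Phi A\Theta\Psi^{1/2}W'$ is distributed as $(\Phi A\Theta\Psi\Theta A'\Phi')^{1/2}$ times an $N\times N$ standard normal matrix. Since $\Theta\Psi\Theta\preceq K\Theta$, its expected squared norm is at most $CNK\|\Phi G\Phi'\|$.

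For a unit vector $a$, Bernstein's inequality for weighted chi-squared variables gives
$$
|a'WBW'a-\tau|\le C\{(t\operatorname{trace}B^2)^{1/2}+t\|B\|\}
$$
with probability at least $1-2e^{-t}$. A union bound over a $1/4$-net of size at most $9^N$, followed by integration in $t$, gives
$$
E\|WBW'-\tau I\|^2\le C(N\operatorname{trace}B^2+N^2\|B\|^2).
$$
As $\|B\|\le K$ and $\operatorname{trace}B^2\le K^2\operatorname{trace}\Theta$, (4) follows.

For marginal weights we use a classical identity (see Bock, 1975). If $z\sim N(\mu,\psi I)$ and $w$ is bounded, then
$$
E[w(\|z\|^2)zz']=\psi\,Ew(\|z\|^2+\psi\chi^2_2)\,I+Ew(\|z\|^2+\psi\chi^2_4)\,\mu\mu'. \tag{8}
$$
To check it, take $w(x)=e^{-tx}$ and put $a=(1+2t\psi)^{-1}$. Tilting by $w$ turns the distribution of $z$ into $N(a\mu,a\psi I)$, while $Ee^{-t\psi\chi_2^2}=a$ and $Ee^{-t\psi\chi_4^2}=a^2$. So (8) holds for these $w$, and it holds in general by uniqueness of Laplace transforms.

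Apply (8) to $Pz_i$ within the range of $P$, conditionally on the independent vector $U'z_i$. Averaging and summing over $i$ gives (3). For (4), bound $\|\Delta\|^2$ by the sum of the squared entries of $\Delta$ and apply Lemma 1 to each entry. $\square$

### Theorem 1

**Proof:** Put $u=y/\|y\|$ and, in this proof, $P=I_n-uu'$. By the law of large numbers, $X\Theta X'/p$ converges in probability to a matrix $\Sigma_\varepsilon$. Also, $X\Theta x_{\rm new}/p$ converges to a vector of norm $O(\varepsilon)$, because the columns with zero loading contribute mean zero.

For a column $x$ with zero loading, symmetry gives $E\theta xx'=aI+c_1uu'$. The weight $\theta$ is a non-constant increasing function of $(u'x)^2/\|x\|^2$, and this ratio is independent of $\|x\|$. Hence $E\theta(u'x)^2>n^{-1}E\theta\|x\|^2$, so that $c_1>0$. Thus
$$
\Sigma_\varepsilon=aI+c_1uu'+O(\varepsilon).
$$

By (8),
$$
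P\Sigma_\varepsilon P=\tau P+\varepsilon PFG_1F'P,
$$
where $\tau=a+O(\varepsilon)$ and $G_1$ is a positive diagonal matrix that does not depend on $\varepsilon$. The matrix $PF$ has rank $m$. Interlacing of eigenvalues therefore gives
$$
\lambda_m(\Sigma_\varepsilon)\ge\tau+c_2\varepsilon,\qquad \lambda_{m+2}(\Sigma_\varepsilon)\le\tau,
$$
with $c_2>0$. As $r>m$, the limit of $\bar\lambda/p$ is at most $\tau$.

Divide the numerators and denominators in (1) by $p$. For small $\varepsilon$ the following statements hold with probability tending to one. The first denominator is at least $c_1/2$, so the first term is $O(\varepsilon)$. By the Davis–Kahan inequality, $v_1$ is within $O(\varepsilon)$ of $\pm u$, so $y'v_j=O(\varepsilon)$ for $j\ge2$. Each remaining term then has numerator $O(\varepsilon^2)$ and denominator at least $c_2\varepsilon/2$. $\square$

### Theorem 2

**Proof:** We follow the three steps of the rule.

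*Step 1.* Since $D$ has rank at most $r$, Weyl's inequality gives $|\hat\tau-\tau|\le\|\Delta\|$. Hence $PZ\Theta Z'P-\hat\tau P$ is within $2\|\Delta\|$ of the positive semi-definite matrix $D$, and its negative part has norm at most $2\|\Delta\|$. Therefore
$$
\|\hat D-D\|\le4\|\Delta\|,\qquad\operatorname{rank}\hat D\le r .
$$

Let $\mathcal M$ be the orthogonal complement of the columns of $\Phi$ and $U$. It has dimension $N-d-m$, and $D$ vanishes on it. Let $O$ be an orthogonal matrix that fixes $\mathcal M^\perp$ pointwise. Replacing $Z$ by $OZ$ preserves its distribution, and it leaves $U'Z$, the column norms and hence $\Theta$ unchanged. It changes $\hat D$ into $O\hat DO'$.

It follows that $E_*\|\hat Da\|^2$ is the same for all unit vectors $a\in\mathcal M$. The restriction of $\hat D$ to $\mathcal M$ has rank at most $r$ and norm at most $4\|\Delta\|$. Summing over an orthonormal basis of $\mathcal M$ gives
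$$
E_*\|\hat Da\|^2\le16rV/(N-d-m).
$$

Write $g=g_1+g_2$ with $g_1\in\mathcal M$ and $g_2\perp\mathcal M$. Since $\Phi'g=0$, we have $\|g_2\|\le\|U'g\|/\omega$. Put
$$
\xi=\|\Delta\|+\frac{\|\hat Dg_1\|}{\|g\|\sqrt{r/(N-d-m)}},\qquad \Xi=\frac{\xi}{\omega^2\gamma}+\frac{\kappa\|\Delta_0\|}{\omega^3\gamma_0}.
$$
Then $E_*\xi^2\le25V$.

For the first term of $\Xi$, bound $1_{\mathcal E}$ by $1\{\gamma>0,\ V\le\delta\gamma^2\}$, which is constant under $E_*$. Treat the second term in the same way with the auxiliary weighting. No independence between the two weightings is needed, and we obtain
$$
E[\Xi^21_{\mathcal E}]\le52\,\kappa^2\omega^{-6}\delta .
$$
It now suffices to show that
$$
|\hat y-\bar y_G|\le Cs\,\Xi\qquad\text{on }\mathcal E\cap\{\Xi\le1/100\}, \tag{9}
$$
because $s\le100s\,\Xi$ when $\Xi>1/100$. We work on the event in (9).

*Step 2.* Let $Q$ project on the orthogonal complement of the columns of $\Phi$ and $U_0$. By the definition of $\omega$, the smallest singular value of $QU$ is at least $\omega$. Likewise, $D_0$ has range $P_0L$ and $\lambda_m(D_0)\ge\omega^2\gamma_0$. The Davis–Kahan inequality, applied in the range of $P_0$, gives
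$$
\eta:=\|\hat Q-Q\|\le\frac{2\|\Delta_0\|}{\omega^2\gamma_0}\le\frac{2\omega\Xi}{\kappa}\le\frac\omega2 .
$$
Hence $\hat QU$ has full column rank, and $B=(\hat QU)^+$ satisfies $BU=I$, $B\hat Q=B$ and $\|B\|\le2/\omega$. Consequently $\hat TP=\hat T$ and $\|\hat T\|\le3/\omega$. Since $Q\Phi=0$,
$$
\hat T\Phi=(I-W)\Phi,\qquad W=UB(\hat Q-Q),\qquad\|W\|\le2\eta/\omega\le1 .
$$

With $H=\Phi G\Phi'$, it follows that
$$
\hat H=(I-W)H(I-W)'+\hat T(\hat D-D)\hat T'.
$$
Using $\|H\|\le\kappa\gamma$ and the first bound on $\eta$, we find
$$
\|\hat H-H\|\le6\eta\|H\|/\omega+36\|\Delta\|/\omega^2\le36\gamma\,\Xi\le\gamma/2 . \tag{10}
$$

Because $Hg=0$ and $Dg_1=0$, we also have
$$
\hat Hg=-(I-W)HW'g+\hat T\hat Dg_1+\hat T(\hat D-D)(g_2-B'U'g).
$$
Here $\|W'g\|\le2\eta\|U'g\|/\omega$, so
$$
\|\hat Hg\|\le\Big(\frac{4\eta\|H\|}{\omega}+\frac{36\|\Delta\|}{\omega^2}\Big)\|U'g\|+\frac3\omega\|\hat Dg_1\|.
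$$
By the definitions of $s$ and $\Xi$, this gives
$$
\|y\|\|\hat Hg\|\le Cs\gamma\,\Xi . \tag{11}
$$
If $d=0$, then (10) and (11) hold with $W=0$ and without the second term of $\Xi$.

*Step 3.* The first $n$ entries of $\hat Hg$ form the vector $\hat H_{11}h-\hat H_{12}$. The upper left block of $H$ is $FGF'$, so (10) gives $\hat\lambda_q\ge\gamma/2$. With $\hat P_G=\sum_{j\le q}\hat v_j\hat v_j'$, substitution in (5) yields
$$
|\hat y-y'\hat P_Gh|\le2\|y\|\|\hat Hg\|/\gamma .
$$
The Davis–Kahan inequality yields
$$
|y'(\hat P_G-P_G)h|\le2\|y\|\|h\|\|\hat H-H\|/\gamma .
$$
Together with (10) and (11), these prove (9). $\square$

**Proof of Corollary 1:** The rank condition gives $\omega>0$. The quantity $\bar\theta_i$ is a positive continuous function of $(\alpha_i,\psi_i)$, and these pairs lie in a compact set. Thus $cAA'\preceq G\preceq AA'=G_0$. This shows that $\gamma\ge cp$ if $q=m$, and that $\gamma_0\ge cp$ and $\|\Phi G\Phi'\|\le Cp$ in all cases. By (4), $V$ and $V_0$ are $O(p)$. Hence $\mathcal E$ holds with bounded $\kappa$ and $\delta=O(1/p)$.

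Each entry of $\Delta$ and $\Delta_0$ is a centred sum of terms bounded in absolute value by $\|z_i\|^2$. These terms are uniformly sub-exponential. The first bound of Lemma 1 therefore gives
$$
\Pr(\|\Delta\|+\|\Delta_0\|>p^{3/4}/2)\le Ce^{-c\sqrt p}.
$$
Outside this event, and for large $p$, we have $\Xi\le1/100$, and the estimate of $m$ is correct by Weyl's inequality. There (9) applies, and clipping does not increase the error because $|\bar y_G|\le\|y\|\|h\|\le p$. The exceptional event contributes $O(p^2e^{-c\sqrt p})$. $\square$

### Theorem 3

Let $\nu$ be the density of the typical column $z$, which is the average of the densities of the $z_i$. Differentiating under the integral gives
$$
\nabla\nu(z)=\nu(z)\{\Phi\bar\alpha(z)-zE[\psi^{-1}\mid z]\}. \tag{12}
$$
For any vector $a$ and any unit vector $b\perp L$, define
$$
u(z)=\{(b'z)a-(a'z)b\}'\nabla\nu(z).
$$
The vector in braces is orthogonal to $z$, so (12) gives
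$$
u(z)=(b'z)\,a'\Phi\bar\alpha(z)\,\nu(z),\qquad p\int u^2/\nu=a'\Phi\mathcal I\Phi'a . \tag{13}
$$
The same vector field has divergence zero, so integration by parts gives
$$
b'(E\Omega_j)a=-p\int w_ju . \tag{14}
$$

The next lemma shows that the local averages (14) cannot all be small unless the information (13) is small. In the lemma and in part (a), constants depend only on the quantities listed for $p_0$, and $p$ is large.

**Lemma 3** *Let $a,b$ be unit vectors with $b\perp L$, and put $\bar n_j=p\int_{B_j}\nu$. If*
$$
p\Big|\int w_ju\Big|\le C\ell^9\sqrt{\bar n_j+\ell}\qquad\text{for all }j,
$$
*then $p\int u^2/\nu\le C'\ell^{14N+19}$.*

**Proof:** By (12) and (13),
$$
\|\nabla\log\nu(z)\|\le C(\|z\|+\ell),\qquad|u(z)|\le C\ell\|z\|\nu(z). \tag{15}
$$
Fix $z_0$ with $\|z_0\|\le\ell^2$, and let $\mathcal B$ be the closed ball of radius $\ell^{-3}$ around it. By (15), $\nu\le2\nu(z_0)$ on $\mathcal B$. We can write
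$$
u(z)=(b'z)\,E_\pi\Big[\frac{a'\Phi\alpha}{\psi}(2\pi\psi)^{-N/2}\exp\Big\{-\frac{(z-\Phi\alpha)'(z-\Phi\alpha)}{2\psi}\Big\}\Big].
$$
For every real unit vector $v$, the function $t\mapsto u(z_0+tv)$ is therefore entire. For complex $|t|\le1$ the exponential has modulus at most $e^{1/(2k)}$, so the function is bounded there by $C\ell^3$.

Let $T$ be the Taylor polynomial of $u$ at $z_0$ of degree $\lceil\ell\rceil$. Cauchy's estimates give
$$
|u-T|\le C\ell^3\ell^{-3\lceil\ell\rceil}\le1/p\qquad\text{on }\mathcal B .
$$

Put $M=\max_{\mathcal B}|T|$, so that $|u(z_0)|\le M$. Suppose that $M>4/p$. By Kellogg (1928), a polynomial of degree $j$ that is bounded by $M$ on a ball of radius $\varrho$ has gradient of norm at most $j^2M/\varrho$ on that ball.

Consider the points of $\mathcal B$ within distance $\ell^{-3}/(2\lceil\ell\rceil^2)$ of a maximizer of $|T|$. On this set $T$ has constant sign and $|T|\ge M/2$. Hence $u$ has constant sign and $|u|\ge M/4$. The set contains a ball of radius $\ell^{-3}/(4\lceil\ell\rceil^2)$, and so it contains some $B_j$.

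For this $j$ we have $\int w_j=c\ell^{-6N}$ and $\bar n_j\le p\nu(z_0)$. The hypothesis now gives
$$
p^2u(z_0)^2\le C\ell^{12N+18}\{p\nu(z_0)+\ell\}.
$$
This inequality is trivially true also if $M\le4/p$.

If $p\nu(z_0)\ge1$, it follows that $pu(z_0)^2/\nu(z_0)\le C\ell^{12N+19}$. If $p\nu(z_0)<1$, the same bound follows from (15). Integrate it over the ball $\|z_0\|\le\ell^2$, which has volume $C\ell^{2N}$.

By (15), the rest of the integral is at most $Cp\ell^2E[\|z\|^21\{\|z\|>\ell^2\}]$. This tends to zero, because $\|\Phi\alpha\|\le C\ell$ and the errors are normal. $\square$

**Proof of Theorem 3(a):** There are at most $C\ell^{8N}$ balls. The entries of the $i$-th summand of $\Omega_j$ are bounded by $C\ell^81\{z_i\in B_j\}$. Apply Lemma 1 with $t=3\ell$ to these entries and to the counts. With probability at least $1-p^{-2}$, for all $j$,
$$
\|\Omega_j-E\Omega_j\|\le C\ell^{17/2}\sqrt{\bar n_j+\ell},\qquad c(\bar n_j+\ell)\le n_j+\ell\le C(\bar n_j+\ell). \tag{16}
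$$
We work on this event.

If $a,b\perp L$, then $u=0$ by (13). So (14) and (16) show that $L$ is acceptable, and hence $\dim\hat L\le m$. Since $N>2m$, there is a unit vector $b$ orthogonal to both $L$ and $\hat L$.

For any unit vector $a\perp\hat L$, the relations (6), (14) and (16) give the hypothesis of Lemma 3. The dependence of $a$ and $b$ on the data is harmless, because (16) bounds an operator norm and the lemma is deterministic. By (13),
$$
J\|\Phi'a\|^2\le C\ell^{14N+19}\qquad\text{for all unit vectors }a\perp\hat L .
$$
Let $\Pi$ project on $L$. It follows that
$$
J\|\Pi(I-\hat\Pi)\|^2\le C\ell^{14N+19}.
$$
If $\|\Pi(I-\hat\Pi)\|<1$, then $\dim\hat L=m$, and this norm equals $\|\hat\Pi-\Pi\|$.

The vector $-g$ is the shortest vector orthogonal to $L$ with last entry one. It is therefore proportional to the last column of $I-\Pi$. This gives
$$
h=\Pi_{12}/(1-\Pi_{22}),\qquad 1-\Pi_{22}=\|g\|^{-2}.
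$$
The map from $\Pi$ to $h$ is thus Lipschitz near the true $\Pi$.

If $\ell^{14N+19}/J$ is below a small constant, we conclude that $\|\hat h-h\|^2\le C\ell^{14N+19}/J$. Otherwise we use the bound $\|\hat h-h\|^2\le4\ell^2$, which always holds. In both cases
$$
\|\hat h-h\|^2\le C\ell^{14N+21}/(1+J).
$$
The complement of the event (16) contributes at most $4\ell^2p^{-2}$ to the expectation. This is negligible, because $J\le Cp\ell^2$. Finally, $|\hat y^*-\bar y|\le\|y\|\|\hat h-h\|$, and one more factor $\ell$ absorbs the constant. The resulting exponent is $14N+22=14n+36$. $\square$

**Proof of Theorem 3(b):** Let $v$ be a unit eigenvector of $\mathcal I$ with eigenvalue $J$. Put
$$
a=\Phi(\Phi'\Phi)^{-1}v,\qquad b=g/\|g\|,\qquad W=ba'-ab',\qquad\Phi_t=e^{tW}\Phi .
$$
The matrix $e^{tW}$ is orthogonal. Under $\Phi_t$ the columns of $Z$ are independent with density $\nu_t(z)=\nu(e^{-tW}z)$.

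By a change of variables, the Fisher information of this family does not depend on $t$. By (13) it equals $J/p$. Hence, for $t>0$,
$$
\|\sqrt{\nu_t}-\sqrt{\nu_0}\|_{L^2}\le\tfrac12t\sqrt{J/p}.
$$
Squared Hellinger distance is subadditive over products. The total variation distance between the two distributions of $Z$ is therefore at most $\frac12t\sqrt J$.

Let $h_t$ be the oracle vector for $\Phi_t$. The derivative of $\Phi_t$ at zero is $bv'$. Differentiating $\Phi_t'(h_t',-1)'=0$ gives $F'\dot h_0=-\|g\|v$, so $\|\dot h_0\|\ge1/\|F\|$. The second derivative of $h_t$ is bounded near zero, uniformly in $v$. There is thus a $t_0\in(0,1]$, not depending on $v$, such that $\Phi_t\in\mathcal N$ and $\|h_t-h_0\|\ge ct$ for $0\le t\le t_0$.

Take $t=t_0/\sqrt{1+J}$, so that the total variation distance is at most $1/2$. Under both $\Phi_0$ and $\Phi_t$, the vector $y$ is independent of $Z$ and has density at least $c$ on the unit ball. For any value of the prediction, the two truncated losses add up to at least $\min\{1,(y'(h_t-h_0))^2/4\}$. The sum of the two risks is therefore at least
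$$
\frac c2\int_{\|y\|\le1}\min\{1,(y'(h_t-h_0))^2/4\}\,dy\ge c't^2=\frac{c't_0^2}{1+J}.\qquad\square
$$

**Proof of (7):** Let $v$ be a unit vector, and put $x=E(v'\alpha)^2$. Jensen's inequality gives
$$
v'\mathcal Iv\le pE[(b'z)^2(v'\alpha)^2/\psi^2]\le px/k.
$$
For the lower bound, put $a=\Phi(\Phi'\Phi)^{-1}v$. Given $(\alpha,\psi)$, the variables $a'z$ and $b'z$ are independent. Hence
$$
E[(b'z)^2(a'z)\,v'\bar\alpha(z)]=x,\qquad E[(b'z)^2(a'z)^2]\le C(x+1).
$$
The Cauchy–Schwarz inequality gives $v'\mathcal Iv\ge cpx^2/(x+1)$. Minimize both bounds over $v$. $\square$

**Proof of Corollary 2:** (i) Let $\phi$ be the standard normal density and put $\mu=\sqrt{2\zeta\ell}$. Then
$$
J=\frac{p\mu^2}{\|\Phi\|^2}\int\frac{\varepsilon^2\{\phi(t-\mu)-\phi(t+\mu)\}^2/4}{(1-\varepsilon)\phi(t)+\varepsilon\{\phi(t-\mu)+\phi(t+\mu)\}/2}\,dt .
$$
The integrand is even. It is at most a constant times
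$$
\min\{\varepsilon^2\phi(t-\mu)^2/\phi(t),\ \varepsilon\phi(t-\mu)\}
$$
for $t\ge0$, and at least a constant times this minimum for $t\ge1$. Substituting $t=x\sqrt{2\ell}$ and using Laplace's method gives $J=p^{1+\max_{x\ge0}e(x)+o(1)}$, where
$$
e(x)=\min\{x^2-2\vartheta-2(x-\sqrt\zeta)^2,\ -\vartheta-(x-\sqrt\zeta)^2\}.
$$
The two parabolas peak at $2\sqrt\zeta$ and $\sqrt\zeta$, and they cross at $(\vartheta+\zeta)/(2\sqrt\zeta)$. In the three cases of the corollary, the maximum is attained at $2\sqrt\zeta$, at the crossing point, and at $\sqrt\zeta$, respectively. This gives $1+\max e=\Gamma$.

(ii) Let $x\ge\sqrt\zeta$ be this maximizer, and put $a=1-\vartheta-(x-\sqrt\zeta)^2$. Normal tail bounds give $\gamma\ge p^{a+o(1)}$. Together with (4), they also give
$$
V\le p^{1-x^2+o(1)}+p^{a+o(1)}.
$$
Hence $V/\gamma^2\le p^{-1-e(x)+o(1)}=p^{-\Gamma+o(1)}$. We can take $\kappa=\|\Phi\|^2/\|F\|^2$.

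(iii) Multiplying $Z$ on the right by an orthogonal matrix preserves both $ZZ'$ and the distribution of the errors. So the distribution of $(ZZ',y)$ depends on $A$ only through $\lambda$. The risk of the rule is therefore the same as under independent loadings $\pm\sqrt{\lambda/p}$ with equal probabilities. For that distribution,
$$
\bar\alpha(z)=\sqrt{\lambda/p}\,\tanh\big(\sqrt{\lambda/p}\,\Phi'z\big),
$$
and so $J\le(\lambda^2/p)E(\Phi'z)^2\le C\lambda^2/p$. Apply Theorem 3(b). $\square$
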